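\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\ea}{\mathcal{E}}
\newcommand{\ua}{\mathcal{U}}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Wsi}{\widetilde{\sigma}}
\newcommand{\WE}{\widetilde{\mathbb{E}}}
\newcommand{\wR}{\widehat{R}}
\newcommand{\BA}{\overline{A}{}}
\newcommand{\BB}{\overline{B}{}}
\newcommand{\BF}{\overline{F}{}}
\newcommand{\BW}{\overline{W}{}}
\newcommand{\BE}{\overline{\mathbb{E}}{}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\ }

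\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{The central limit theorem for the volatility rank test:\\
a proof by counting signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stable functional central limit theorem behind
Jacod and Podolskij's test for the rank of the volatility process. The
normalized statistic is written exactly as a sum of polynomials, and a rule of
signs shows that it has no asymptotic bias. No correction term has to be
computed, and the limit follows from Donsker's theorem. The c\`adl\`ag
assumptions of the original statement are not needed. We also give short proofs
that the limit is non-degenerate and that the test is feasible.
\end{abstract}

\section{Introduction}

Observations of a price process on a fine time grid carry much information
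about its volatility, and many limit theorems have been developed to extract
it. One question of this kind is how many Brownian motions are needed to drive
a $d$-dimensional process
$$dX_t=b_t\,dt+\si_t\,dW_t$$
over $[0,T]$. In other words, one wants to find the maximal rank of
$\si_t\si_t^*$ from the values $X_{i\De_n}$, where $\De_n\to0$.

Jacod, Lejay and Talay \cite{JLT} treated one-sided null hypotheses. Jacod and
Podolskij \cite{JP} obtained a test for every value of the rank. They add a
small simulated Brownian motion to the data and compare sums of squared
determinants at two frequencies. Their main result, on which all their tests
rest, is a stable central limit theorem for these sums
\cite[Theorem 3.2]{JP}. Fissler and Podolskij \cite{FP} adapted the method to
noisy data, starting from the same type of expansion. The more recent tests of
\cite{RW,S} use eigenvalues and concern other statistics. We know of no proof
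of the theorem simpler than the original one.

The difficulty is that the determinants are degenerate. The second order term
of an increment enters the law of large numbers, and the third order term is
large enough to bias the central limit theorem. In \cite{JP} each increment of
$X$ is therefore split into eleven terms, which are estimated and regrouped
into four matrices. The squared determinant of their sum is expanded with error
bounds, and the resulting correction is shown to be centered. A separate result
on Riemann sums handles the centering. The limit then comes from the stable
limit theorem \cite[Theorem IX.7.28]{JS} and martingale representation.

The proof given here has three steps.
\begin{enumerate}
\item We split the matrix of increments exactly into two matrices. The
normalized squared determinant is then a polynomial in these matrices and in
$h=\sqrt{\De_n}$, with no remainder.
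\item Say that a quantity has sign $+$ if it has the form
$\text{even}+h\cdot\text{odd}+o(h)$ under reflection of $W$, and sign $-$ if
the parities are exchanged. Signs multiply, and $h$ and $dW$ both count as $-$.
One reads off that the error made on a block of observations, Riemann error
included, has sign $+$. Its term of order $h$ is thus centered, and we never
need to know what that term is.
\item What remains is a random walk with i.i.d.\ steps, weighted by a
continuous adapted process. Donsker's theorem gives its limit.
\end{enumerate}

Several ingredients are not new. That odd functionals cause no bias is the
mechanism of \cite[Lemma 5.4]{JP}, and it is classical for power variations;
see \cite{BGJPS,DP}. The passage from joint to stable convergence is standard
\cite{AE}, and so is the freezing of weights on a coarse grid; see for instance
\cite{CNP}. Our contribution is to combine the exact formula with a form of
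parity that is preserved by products and integrals, which makes the expansions
unnecessary.

Section \ref{sec2} fixes the model and the statistics. Section \ref{sec3}
states the theorem and its consequence for the rank test, and Section
\ref{sec4} contains the proofs. No result of \cite{JP} is used. All references
to \cite{JP} are to the arXiv version of December 2012.

\section{Model, assumptions and the perturbed statistics}\label{sec2}

\subsection{The setting}

The process $X$ is given on a filtered space
$(\Omega,\f,(\f_t)_{t\ge0},\PP)$, together with a $q$-dimensional Brownian
motion $W$.

\step{Assumption (H):} We have
\begin{equation}\label{H}
\begin{aligned}
dX_t&=b_t\,dt+\si_t\,dW_t, &\qquad d\si_t&=a_t\,dt+v_t\,dW_t,\\
db_t&=a'_t\,dt+v'_t\,dW_t, & dv_t&=a''_t\,dt+v''_t\,dW_t,
\end{aligned}
\end{equation}
where $X$ and $b$ take values in $\R^d$, $\si$ in $\R^{d\times q}$ and $v$ in
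$\R^{d\times q\times q}$. The processes $a,a',a'',v',v''$ are progressively
measurable, and there are stopping times $\tau_k\uparrow\infty$ such that they
are bounded on each $(0,\tau_k)$.\qed

For $g\in\R^{d\times q\times q}$ and $x\in\R^q$, the product $gx$ is the matrix
with entries $\sum_kg^{lmk}x^k$. In \cite{JP} the processes $a,v',v''$ are
required to be c\`adl\`ag, which is a special case of (H). For $T>0$ we put
$$r_t=\rank(\si_t\si_t^*)=\rank(\si_t),\qquad R_T=\sup_{t\in[0,T)}r_t,\qquad
\Omega^r_T=\{R_T=r\}.$$

\subsection{Matrix perturbation}

For $d\times d$ matrices $A$ and $B$, let $\ga_k(A,B)$ be the sum of the
$\binom dk$ determinants obtained by keeping $k$ columns of $A$ and replacing
the others by the corresponding columns of $B$. By multilinearity,
\begin{equation}\label{det}
\det(A+\ep B)=\sum_{k=0}^d\ep^{d-k}\ga_k(A,B).
\end{equation}
The polynomial $\ga_k$ is homogeneous of degree $k$ in $A$ and of degree $d-k$
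in $B$. It vanishes when $\rank(A)<k$.

\subsection{The test statistics}

The statistician chooses an invertible $d\times d$ matrix $\Wsi$ and simulates
a $d$-dimensional Brownian motion $W'$, independent of $\f$. We enlarge the
space accordingly and write
$$\g=\f\vee\si(W'),\qquad \g_t=\f_t\vee\si(W'_s:s\le t).$$
Then $(W,W')$ is a $(\g_t)$-Brownian motion. For $\ka=1,2$ let
$$Z^{n,\ka}=X+\sqrt{\ka\De_n}\,\Wsi W'.$$
Time is cut into blocks at the points $t_i=2di\De_n$, and
$N_t=[t/2d\De_n]$ is the number of complete blocks in $[0,t]$. Let
$f^{n,\ka}_i$ be the squared determinant of the matrix with columns
\begin{equation}\label{col}
\frac{Z^{n,\ka}_{t_i+\ka j\De_n}-Z^{n,\ka}_{t_i+\ka(j-1)\De_n}}
{\sqrt{\ka\De_n}},\qquad j=1,\dots,d.
\end{equation}
The two statistics are\footnote{Display (2.12) of \cite{JP} has misprints in
the value of $\ka$. We use the definition that appears in (3.13) and in the
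proofs there.}
$$S^{n,\ka}_t=2d\De_n\sum_{0\le i<N_t}f^{n,\ka}_i,\qquad\ka=1,2.$$

\section{The asymptotic results and the rank test}\label{sec3}

\subsection{Notation}

Fix $r\in\{0,\dots,d\}$. Let $(\BW,\BW')$ be the canonical
$(q+d)$-dimensional Brownian motion, with expectation $\BE$, and let
$I_j=[\ka(j-1),\ka j]$. To
$u=(\alpha,\beta,g,y)\in\R^{d\times q}\times\R^{d\times d}\times
\R^{d\times q\times q}\times\R^d$
we attach the matrices $\BA^\ka(u)$ and $\BB^\ka(u)$ with columns
\begin{equation}\label{ABbar}
\BA^\ka_j(u)=\frac{\alpha}{\sqrt\ka}\int_{I_j}d\BW_s,\qquad
\BB^\ka_j(u)=y+\frac1\ka\int_{I_j}(g\BW_s)\,d\BW_s
+\frac{\beta}{\sqrt\ka}\int_{I_j}d\BW'_s,
\end{equation}
and the variable $\BF_r(u,\ka)=\ga_r(\BA^\ka(u),\BB^\ka(u))^2$. The scaling
$(\Sigma x)_s=x_{2s}/\sqrt2$ preserves Wiener measure, and
$\BF_r(u,2)=\BF_r(u,1)\circ\Sigma$. Hence the first two of the following
quantities do not depend on $\ka$:
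\begin{gather*}
\Ga_r(u)=\BE\big(\BF_r(u,\ka)\big),\qquad
\Ga'_r(u)=\operatorname{Var}\big(\BF_r(u,\ka)\big),\\
\Ga''_r(u)=\operatorname{Cov}\big(\BF_r(u,1),\BF_r(u,2)\big).
\end{gather*}

The variable $\BF_r(u,\ka)$ is a polynomial in $u$. Its coefficients are
functionals of $(\BW,\BW')$ on $[0,2d]$ with finite moments of all orders, so
$\Ga_r,\Ga'_r,\Ga''_r$ are polynomials too. The coefficients are even in $\BW$,
because $\BW\mapsto-\BW$ changes the sign of $\BA^\ka$ and fixes $\BB^\ka$.
Center them and list them, for both values of $\ka$, in one vector
$G=G(\BW,\BW')$. Then
\begin{equation}\label{piG}
\big(\BF_r(u,\ka)-\Ga_r(u)\big)_{\ka=1,2}=\pi(u)\,G,
\end{equation}
where $\pi(u)$ is a non-random matrix with two rows and polynomial entries.

The next lemma is \cite[Lemma 3.1]{JP}. It is needed for the test, but not for
the central limit theorem.

\begin{lem}\label{L0}
Let $u=(\alpha,\beta,g,y)$ with $\beta$ invertible. If $\rank(\alpha)=r$, then
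$\Ga_r(u)>0$ and $\Ga'_r(u)>\Ga''_r(u)$. If $\rank(\alpha)<r$, these three
numbers are $0$.
\end{lem}

\subsection{The limiting results}

Recall that $U^n$ converges $\g$-stably to $U$, defined on an extension of the
space, if $\E(Y\varphi(U^n))\to\WE(Y\varphi(U))$ for all bounded continuous
$\varphi$ and all bounded $\g$-measurable $Y$. This implies joint convergence
in law with any $\g$-measurable random vector, and it implies $\f$-stable
convergence. Convergence \emph{on a set} means that $Y$ is required to vanish
outside that set. Spaces of paths carry the Skorokhod topology.

Put $u_t=(\si_t,\Wsi,v_t,b_t)$ and
$$S(r)_t=\int_0^t\Ga_r(u_s)\,ds,\qquad
U(r)^{n,\ka}=\frac1{\sqrt{\De_n}}
\Big(\frac{S^{n,\ka}}{(\ka\De_n)^{d-r}}-S(r)\Big).$$
The following statement contains \cite[Theorem 3.2]{JP}.

\begin{theo}\label{T1}
Suppose that (H) holds and that $r_t\le r$ identically. Then the process
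$U(r)^n=(U(r)^{n,1},U(r)^{n,2})$ converges $\g$-stably, hence $\f$-stably, to a
process $\ua(r)$. Given $\f$, the limit is a continuous centered Gaussian
martingale with
\begin{equation}\label{cov}
\WE\big(\ua(r)^\ka_t\,\ua(r)^{\ka'}_t\mid\f\big)=
\begin{cases}
2d\int_0^t\Ga'_r(u_s)\,ds&\text{if }\ka=\ka',\\[1mm]
2d\int_0^t\Ga''_r(u_s)\,ds&\text{if }\ka\ne\ka'.
\end{cases}
\end{equation}
Under (H) alone, the convergence holds over the time interval $[0,T]$ on the
set $\{R_T\le r\}$.
\end{theo}

\begin{rem}\label{R1}\rm
The conditioning $\si$-field must not contain the simulated process $W'$. We
point this out because \cite{JP} places $W'$ on the original space for
convenience, and the statement would be false if $W'$ were thereby counted in
$\f$. Take $d=q=1$, $r=0$, $X_t=t$ and $\Wsi=1$. Up to a vanishing non-random
term,
$$U(0)^{n,1}_t=2\sqrt{\De_n}\sum_{i<N_t}\big((1+e_i)^2-2\big),\qquad
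e_i=\frac{W'_{t_i+\De_n}-W'_{t_i}}{\sqrt{\De_n}}.$$
This is bounded in $L^2$ and $\E(U(0)^{n,1}_tW'_t)=4\De_nN_t\to2t$, so the limit
is not centered given $W'$. The conditioning in \cite{FP} also excludes $W'$.
Our proof identifies the limit given $\g$ as well: by \eqref{D} and
\eqref{limit} below, it is Gaussian with mean $\int_0^t\pi(u_s)\Lambda\,dW'_s$,
where $\Lambda=\BE(G\,(\BW'_{2d})^*)$.\qed
\end{rem}

\subsection{The test for the maximal rank}

The estimator of $R_T$ in \cite{JP} and the estimator of its variance are
\begin{gather*}
\wR(n,T)=d-\frac{\log(S^{n,2}_T/S^{n,1}_T)}{\log2},\\
V(n,T)=\frac{4d^2\De_n}{(S^{n,1}_T\log2)^2}
\sum_{i<N_T}\big(f^{n,1}_i-2^{\wR(n,T)-d}f^{n,2}_i\big)^2.
\end{gather*}
We recover \cite[Corollary 3.6]{JP}.

\begin{cor}\label{C1}
Under (H), the ratio $(\wR(n,T)-R_T)/\sqrt{\De_nV(n,T)}$ converges $\f$-stably
to a standard normal variable independent of $\f$.
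\end{cor}

One therefore tests $\Omega^r_T$ by comparing
$(\wR(n,T)-r)/\sqrt{\De_nV(n,T)}$ with normal quantiles.

\section{Proofs}\label{sec4}

Subsection \ref{s41} gives the exact formula, Subsection \ref{s42} the rule of
signs, and Subsection \ref{s43} deduces Theorem \ref{T1}. The last two
subsections prove Lemma \ref{L0} and Corollary \ref{C1}.

We use Donsker's theorem in the following form. If $(e_i)$ are i.i.d.\ centered
random vectors with a finite covariance matrix $C$, then
$m^{-1/2}\sum_{i<[mt]}e_i$ converges in law, as a process and as $m\to\infty$,
to a Brownian motion with covariance $Ct$.

Since the limit in Theorem \ref{T1} is continuous, it suffices to work on a
fixed interval $[0,T]$ and to prove the convergence on $\{R_T\le r\}$.

\subsection{An exact formula.}\label{s41}

Write $h=\sqrt{\De_n}$. We rescale the $i$th block to $[0,2d]$ and usually omit
the indices $n,i$. For a process $Y$ we set $Y(s)=Y_{t_i+h^2s}$, and
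$$w(s)=\frac{W(s)-W(0)}h,\qquad w'(s)=\frac{W'(s)-W'(0)}h.$$
The pair $(w,w')$ is a standard Brownian motion for the filtration
$(\g_{t_i+h^2s})_s$, and in particular it is independent of $\g_{t_i}$. We have
$dt=h^2ds$ and $dW=h\,dw$, so $\si(s)=\si(0)+h\theta(s)$ with
\begin{equation}\label{theta}
\theta(s)=\int_0^sh\,a(x)\,dx+\int_0^sv(x)\,dw(x).
\end{equation}
Hence the matrix \eqref{col} equals $A^\ka+\sqrt\ka\,h\,B^\ka$, where the $j$th
columns are
\begin{equation}\label{AB}
A^\ka_j=\frac{\si(0)}{\sqrt\ka}\int_{I_j}dw,\qquad
B^\ka_j=\frac1\ka\int_{I_j}b(s)\,ds+\frac1\ka\int_{I_j}\theta\,dw
+\frac{\Wsi}{\sqrt\ka}\int_{I_j}dw'.
\end{equation}
Define
\begin{equation}\label{xi}
\zeta^\ka=\Big(\sum_{k=0}^r(\sqrt\ka\,h)^{r-k}\ga_k(A^\ka,B^\ka)\Big)^2,\qquad
\xi^\ka=\zeta^\ka-\frac1{2d}\int_0^{2d}\Ga_r(u(s))\,ds.
\end{equation}
On $\{R_T\le r\}$ we have $\rank(A^\ka)\le r$ for every block $i<N_T$, and
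\eqref{det} gives
\begin{equation}\label{exact}
f^{n,\ka}_i=(\ka\De_n)^{d-r}\,\zeta^\ka_i.
\end{equation}
On this set, and for $t\le T$, the variable $U(r)^n_t$ therefore differs from
$$L^n_t=2dh\sum_{i<N_t}\xi_i,\qquad\xi_i=(\xi^1_i,\xi^2_i),$$
only through the last, incomplete block. In each component the difference is
at most $2dh\sup_{t\le T}\Ga_r(u_t)$, which tends to $0$.

It remains to prove that $L^n$ converges $\g$-stably. This will use only the
definitions \eqref{theta}--\eqref{xi}. It needs neither the rank condition nor
the link between $\si$ and $(a,v)$.

We may then localize. Let
$\tau=\tau_k\wedge\inf\{t:|\si_t|+|b_t|+|v_t|\ge k\}$. Replace $a$ by
$a1_{(0,\tau)}$, and each $Y\in\{\si,b,v\}$ by
$Y_{t\wedge\tau}1_{\{\tau>0\}}$. On $\{\tau>T\}$ this changes neither $L^n$ nor
the limit \eqref{limit} up to time $T$, and $\PP(\tau>T)\to1$ as $k\to\infty$.
So we assume from now on that
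\begin{equation}\label{bdd}
\begin{array}{l}
a,\si,b,v\text{ are bounded, and each }Y\in\{\si,b,v\}\text{ satisfies}\\
dY_t=H_t\,dt+H'_t\,dW_t\text{ with bounded progressive }H,H'.
\end{array}
\end{equation}

\subsection{A rule of signs.}\label{s42}

An \emph{array} $\eta=(\eta^n_i)$ consists either of real random variables, or
of real processes on $[0,2d]$ which are progressive for the filtration of their
block. We put
$$\|\eta\|_p^p=h^2\sum_{i<N_T}\E|\eta^n_i|^p,$$
where for processes all moments are taken under $ds\otimes d\PP$. These are
$L^p$ norms for measures of total mass at most $T$. We call $\eta$
\emph{negligible} if $\|\eta\|_p\to0$ for every finite $p$.

An array is \emph{even}, or of parity $+$, if it is a finite sum of arrays
$c\,\phi(w,w')$ of the following kind:
\begin{itemize}
\item $c=c^n_i$ is $\g_{t_i}$-measurable and bounded uniformly in $n$ and $i$;
\item $\phi$ is a fixed Wiener functional (or progressive process) on $[0,2d]$,
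with finite moments of all orders, and $\phi(-w,w')=\phi(w,w')$ a.s.
\end{itemize}
It is \emph{odd}, or of parity $-$, if the same holds with
$\phi(-w,w')=-\phi(w,w')$. In both cases each norm $\|\eta\|_p$ is bounded in
$n$. An odd array of variables is a martingale difference array: $\eta_i$ is
$\g_{t_{i+1}}$-measurable, and $\E(\eta_i\mid\g_{t_i})=0$ by the symmetry of
$w$.

For $\ep=\pm$, let $\ea_\ep$ be the vector space of arrays that can be written
as
\begin{equation}\label{sign}
\eta=\eta^\circ+h\dot\eta+h\rho,
\end{equation}
with $\eta^\circ$ of parity $\ep$, $\dot\eta$ of parity $-\ep$, and $\rho$
negligible. We call $\eta^\circ$ the \emph{leading term}. For example, the
constant $h$ belongs to $\ea_-$ with leading term $0$. Vectors and matrices are
treated entry by entry.

\begin{lem}\label{L1}
a) If $\eta\in\ea_\ep$ and $\chi\in\ea_{\ep'}$, then
$\eta\chi\in\ea_{\ep\ep'}$, with leading term $\eta^\circ\chi^\circ$.

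b) If $\eta\in\ea_\ep$ is an array of processes, then
$\int_0^s\eta\,dx\in\ea_\ep$ and $\int_0^s\eta\,dw^m\in\ea_{-\ep}$, both for
fixed $s$ and as processes in $s$. The leading terms are the corresponding
integrals of $\eta^\circ$.

c) If $H$ is a bounded progressive process, then $hH(\cdot)\in\ea_-$, with
leading term $0$.
\end{lem}

\noindent{\bf Proof.} a) Parities multiply, so $\eta^\circ\chi^\circ$ has
parity $\ep\ep'$, and $\eta^\circ\dot\chi+\dot\eta\chi^\circ$ has the opposite
one. Every other term of the product is $h$ times a negligible array, by the
Cauchy--Schwarz inequality.

b) The coefficients $c$ factor out of the integrals. Integration against $dx$
preserves the parity of $\phi$, and integration against $dw^m$ reverses it. For
$p\ge2$ both integrations are bounded operators for $\|\cdot\|_p$, uniformly in
$n$, by the H\"older and Burkholder--Davis--Gundy inequalities. So they
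preserve finite moments and negligibility.

c) Put $H=0$ at negative times and $c_i=\De_n^{-1}\int_{t_i-\De_n}^{t_i}H_x\,dx$.
The array $c$ is even. For $t\in[t_i,t_{i+1})$,
$$|H_t-c_i|\le\frac1{\De_n}\int_{t-(2d+1)\De_n}^t|H_t-H_x|\,dx.$$
The right side is bounded, and it tends to $0$ for almost every $t$ by
Lebesgue's differentiation theorem. By dominated convergence,
$$\|H(\cdot)-c\|_p^p=\E\sum_{i<N_T}\int_{t_i}^{t_{i+1}}|H_t-c_i|^p\,dt\to0.$$
Thus $hH(\cdot)=0+hc+h(H(\cdot)-c)$ has the form \eqref{sign}.\qed

\subsection{Proof of Theorem \ref{T1}.}\label{s43}

\step{1) Counting signs.} We apply Lemma \ref{L1} to the formulas of Subsection
\ref{s41}, one after the other. For $Y\in\{\si,b,v\}$, \eqref{bdd} gives
$$Y(s)=Y(0)+h\int_0^shH(x)\,dx+\int_0^shH'(x)\,dw(x),$$
so $Y(\cdot)\in\ea_+$ with leading term $Y(0)$. By \eqref{theta},
$\theta\in\ea_-$ with leading term $v(0)w$. By \eqref{AB}, $A^\ka\in\ea_-$ and
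$B^\ka\in\ea_+$. Their leading terms are the matrices \eqref{ABbar} at
$u=u(0)$, with $(w,w')$ in place of $(\BW,\BW')$.

Now $\zeta^\ka$ is a polynomial in $(h,A^\ka,B^\ka)$, and each of its monomials
has exactly $2r$ factors taken from $(h,A^\ka)$. Hence $\zeta^\ka\in\ea_+$, with
leading term $\BF_r(u(0),\ka)$ evaluated at $(w,w')$. Since $\Ga_r$ is a
polynomial, $\Ga_r(u(\cdot))\in\ea_+$ with leading term $\Ga_r(u(0))$. So
$\xi\in\ea_+$. By \eqref{piG}, this means that
$$\xi_i=\Pi_{t_i}G_i+h\dot\xi_i+h\rho_i,\qquad
\Pi_t=\pi(u_t),\quad G_i=G(w_i,w'_i),$$
with $\dot\xi$ odd and $\rho$ negligible. By Doob's inequality and the triangle
inequality,
$$\E\sup_{t\le T}\Big|h^2\sum_{i<N_t}\dot\xi_i\Big|^2\le4h^2\|\dot\xi\|_2^2\to0,
\qquad
\E\sup_{t\le T}\Big|h^2\sum_{i<N_t}\rho_i\Big|\le\|\rho\|_1\to0.$$
We may therefore replace $L^n$ by
$$M^n_t=2dh\sum_{i<N_t}\Pi_{t_i}G_i.$$

\step{2) The random walk.} Let $D^n_t=2dh\sum_{i<N_t}G_i$. The vectors
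$(w_i(2d),w'_i(2d),2d\,G_i)$ are i.i.d.\ and centered, and their law does not
depend on $n$. By Donsker's theorem and the continuity of $(W,W')$, the triple
$(W,W',D^n)$ converges in law to a Brownian motion $(W,W',D)$ with
$$\operatorname{Cov}(D_1)=2d\,\BE(GG^*),\qquad
\operatorname{Cov}(D_1,W_1)=\BE\big(G\,(\BW_{2d})^*\big)=0.$$
The last equality holds because $G$ is even in $\BW$. With
$\Lambda=\operatorname{Cov}(D_1,W'_1)=\BE(G\,(\BW'_{2d})^*)$, we can thus
realize the limit as
\begin{equation}\label{D}
D=\Lambda W'+D',
\end{equation}
where $D'$ is a possibly degenerate Brownian motion on a product extension,
independent of $\g$. In particular $D$ is independent of $\f$.

The convergence $D^n\to D$ is $\g$-stable. Indeed, we have just obtained
$\E(Y\varphi(D^n))\to\WE(Y\varphi(D))$ when $Y$ is a bounded continuous function
of $(W,W')$. By density in $L^1$, this extends to all bounded
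$\si(W,W')$-measurable $Y$. For a bounded $\g$-measurable $Y$, neither side
changes if $Y$ is replaced by $\E(Y\mid W,W')$.

\step{3) The weights.} Define
\begin{equation}\label{limit}
\ua(r)_t=\int_0^t\pi(u_s)\,dD_s.
\end{equation}
The integrand is $\f$-measurable and $D$ is independent of $\f$. Given $\f$,
this is therefore a Wiener integral, that is, a continuous centered Gaussian
martingale with covariance $2d\int_0^t\Pi_s\,\BE(GG^*)\,\Pi_s^*\,ds$. By
\eqref{piG}, this is \eqref{cov}.

Let $M^{n,k}$ and $\ua^{(k)}$ be defined like $M^n$ and $\ua(r)$, with $\Pi_t$
replaced by the step process $\Pi_{[kt]/k}$. If $s^n_j$ is the first point $t_i$
with $t_i\ge j/k$, then for $t\le T$
$$M^{n,k}_t=\sum_{0\le j\le kT}\Pi_{j/k}
\big(D^n_{t\wedge s^n_{j+1}}-D^n_{t\wedge s^n_j}\big).$$
Since $s^n_j\to j/k$ and $D$ is continuous, Step 2 shows that
$M^{n,k}\to\ua^{(k)}$ $\g$-stably for each $k$. Moreover $G_i$ is centered and
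independent of $\g_{t_i}$, so Doob's inequality gives
$$\E\sup_{t\le T}|M^n_t-M^{n,k}_t|^2
+\WE\sup_{t\le T}|\ua(r)_t-\ua^{(k)}_t|^2
\le K\,\E\sup_{t\le T}|\Pi_t-\Pi_{[kt]/k}|^2,$$
with $K$ independent of $n$ and $k$. The right side tends to $0$ as
$k\to\infty$, because $\Pi$ is bounded and continuous. Letting first
$n\to\infty$ and then $k\to\infty$, we get
$\E(Y\varphi(M^n))\to\WE(Y\varphi(\ua(r)))$ for all bounded $\g$-measurable $Y$
and all bounded Lipschitz $\varphi$. Such functions determine weak convergence,
so the theorem is proved.\qed

\subsection{Proof of Lemma \ref{L0}.}

If $\rank(\alpha)<r$, then $\rank(\BA^\ka(u))<r$ and $\BF_r(u,\ka)=0$. Now let
$\rank(\alpha)=r$, and write $F=\BF_r(u,1)$.

\step{1)} We first show that $F$ is not a.s.\ constant. Since $F\ge0$, this
gives $\Ga_r(u)>0$. The $d$ columns of $\BA^1(u)$ are independent
non-degenerate Gaussian vectors in the range of $\alpha$. If $r=d$, then
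$\BA^1(u)$ has a density and $F=\det(\BA^1(u))^2$ is not constant.

If $r<d$, condition on $\BW$. Almost surely $A=\BA^1(u)$ has rank $r$, so
$A=P\operatorname{diag}(1,\dots,1,0,\dots,0)\,Q$ with $r$ ones and $P,Q$
invertible. Then
$$\det(A+\ep PQ)=\det(PQ)\,(1+\ep)^r\ep^{d-r},$$
so $\ga_r(A,PQ)\ne0$. Thus $\ga_r(A,\cdot)^2$ is a non-zero homogeneous
polynomial of positive degree. As $\beta$ is invertible, $\BB^1(u)$ has a
conditional density, and again $F$ is not constant.

\step{2)} The second inequality follows from the classical ergodicity of
Brownian scaling. We have
$$2\big(\Ga'_r(u)-\Ga''_r(u)\big)=\BE\big((F-F\circ\Sigma)^2\big).$$
If this were $0$, we would have $F=F\circ\Sigma^{-k}$ a.s.\ for all $k$. But
$F\circ\Sigma^{-k}$ depends only on the path on $[0,2^{-k}d]$. By Blumenthal's
zero--one law $F$ would be a.s.\ constant, contrary to Step 1.\qed

\subsection{Proof of Corollary \ref{C1}.}

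It suffices to argue on each set $\Omega^r_T$. There the set
$\{t\in[0,T):r_t=r\}$ is non-empty, and it is open in $[0,T)$ because the rank
is lower semicontinuous. The functions $\Ga_r$ and $\Ga'_r-\Ga''_r$ are
non-negative, so Lemma \ref{L0} yields
$$S(r)_T>0,\qquad J:=4d\int_0^T(\Ga'_r-\Ga''_r)(u_t)\,dt>0.$$
By the definitions and Theorem \ref{T1}, we have the stable convergence
\begin{equation}\label{Rhat}
\frac{\wR(n,T)-r}h=\frac1{h\log2}\,
\log\frac{S(r)_T+hU(r)^{n,1}_T}{S(r)_T+hU(r)^{n,2}_T}
\longrightarrow\frac{\ua(r)^1_T-\ua(r)^2_T}{S(r)_T\log2}.
\end{equation}
Given $\f$, the limit is centered normal with variance $J/(S(r)_T\log2)^2$. It
remains to see that $V(n,T)$ converges in probability to this variance. By
\eqref{exact},
\begin{equation}\label{Vn}
V(n,T)=\frac{4d^2h^2\sum_{i<N_T}\big(\zeta^1_i-2^{\wR(n,T)-r}\zeta^2_i\big)^2}
{\big(S(r)_T+hU(r)^{n,1}_T\big)^2(\log2)^2}.
\end{equation}

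We may again assume \eqref{bdd}. By Lemma \ref{L1}, the array
$\zeta^\ka\zeta^{\ka'}$ is in $\ea_+$. Replacing it by its leading term changes
$h^2\sum_{i<N_T}\zeta^\ka_i\zeta^{\ka'}_i$ by $O(h)$ in $L^1$. Replacing that
term by its $\g_{t_i}$-conditional expectation changes the sum by $O(h)$ in
$L^2$, since martingale differences are orthogonal. What is left is a Riemann
sum of a continuous process, so
$$2dh^2\sum_{i<N_T}\zeta^\ka_i\zeta^{\ka'}_i\ \toop\
\begin{cases}
\int_0^T(\Ga'_r+\Ga_r^2)(u_t)\,dt&\text{if }\ka=\ka',\\[1mm]
\int_0^T(\Ga''_r+\Ga_r^2)(u_t)\,dt&\text{if }\ka\ne\ka'.
\end{cases}$$
By \eqref{Rhat}, $\wR(n,T)\toop r$ on $\Omega^r_T$. Hence the numerator in
\eqref{Vn} converges to $J$ and the denominator to $(S(r)_T\log2)^2$.\qed

\begin{thebibliography}{99}

\bibitem{AE} Aldous, D.J. and Eagleson, G.K. (1978). On mixing and stability of
limit theorems. {\em Ann. Probab.} {\bf 6}, 325--331.

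\bibitem{BGJPS} Barndorff-Nielsen, O.E., Graversen, S.E., Jacod, J., Podolskij,
M. and Shephard, N. (2006). A central limit theorem for realised power and
bipower variations of continuous semimartingales. In {\em From Stochastic
Calculus to Mathematical Finance}, Springer, 33--68.

\bibitem{CNP} Corcuera, J.M., Nualart, D. and Podolskij, M. (2014). Asymptotics
of weighted random sums. arXiv:1402.1414.

\bibitem{DP} Duembgen, M. and Podolskij, M. (2014). High-frequency asymptotics
for path-dependent functionals of It\^o semimartingales. arXiv:1403.0217.

\bibitem{FP} Fissler, T. and Podolskij, M. (2014). Testing the maximal rank of
the volatility process for continuous diffusions observed with noise.
arXiv:1410.6698.

\bibitem{JLT} Jacod, J., Lejay, A. and Talay, D. (2008). Estimation of the
Brownian dimension of a continuous It\^o process. {\em Bernoulli} {\bf 14},
469--498.

\bibitem{JP} Jacod, J. and Podolskij, M. (2012). A test for the rank of the
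volatility process: the random perturbation approach. arXiv:1212.5490.
Published in {\em Ann. Statist.} {\bf 41} (2013), 2391--2427.

\bibitem{JS} Jacod, J. and Shiryaev, A.N. (2003). {\em Limit Theorems for
Stochastic Processes}, 2nd ed. Springer.

\bibitem{RW} Rei\ss, M. and Winkelmann, L. (2023). Inference on the maximal
rank of time-varying covariance matrices using high-frequency data.
{\em Ann. Statist.} {\bf 51}.

\bibitem{S} Steck, J. (2026). Testing the rank of the spot covariance matrix of
a multidimensional It\^o semi-martingale. arXiv:2607.15945.

\end{thebibliography}

\end{document}
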